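\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bpi}{\bm{\pi}}

\begin{document}

\title{One-Hop Coupled Policies Achieve Global Near-Optimality Exactly on Networks of Sublinear Cutwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

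\begin{abstract}
This paper considers networked multi-agent reinforcement learning (NMARL) with coupled policies, in which every agent acts on its own state through a policy that reads the parameters of its $\kappa_p$-hop neighbors. The distributed scalable coupled policy (DSCP) algorithm for this model is only known to be asymptotically stationary, and coupling does not enlarge the class of joint policies. We determine what coupling can nevertheless achieve. First, on every connected network of diameter at least three, one hop is as strong as any radius. For generic rewards, a one-hop parameterization fixed before the instance is drawn leads DSCP, with high probability, arbitrarily close to the highest return reachable by any strictly improving path of policies. Second, with a randomized one-hop parameterization and private reward bonuses of size $1/N$, DSCP has an expected global optimality gap of $O(\cw/N)$ on every instance, where $N$ is the number of agents and $\cw$ is the cutwidth of the bounded-degree network. No weak interaction, regularization, or gradient domination is assumed. Third, for small learning rates, both coupling and sublinear cutwidth are necessary. Uncoupled policies leave a constant worst-case gap, and so do coupled policies of any radius when the cutwidth is linear in $N$. On grids, the cost per agent can be made independent of $N$. The parameterizations come from an existence argument, and we give no explicit bound on their size.
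\end{abstract}

\section{Introduction}
In networked multi-agent reinforcement learning (NMARL), agents on a graph maximize a common return while acting on local information. Policy gradient methods suit this setting because the gradient of each agent can be estimated from a small neighborhood. Their weakness is that the return, as a function of the agents' separate policies, can have many poor local maxima.

\subsection{Related literature}
The scalable actor-critic method of~\cite{Qu} and its successors, including the recent work~\cite{WangCont}, find approximately stationary policies. Dai, Wang, Yu, and Ren~\cite{Dai} studied \emph{coupled policies}, in which the policy of an agent also depends on the parameters of its $\kappa_p$-hop neighbors. For independent transitions and neighbor-dependent rewards, they proposed the distributed scalable coupled policy (DSCP) algorithm and proved that its gradient norm vanishes almost surely.

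Existing global guarantees rest on additional ingredients. Some require weak interactions or strong entropy regularization~\cite{ZhangLPI,ZhangPit}, and others assume gradient domination~\cite{WangDeep}. Another group leaves the class of product policies, by letting agents observe each other's actions~\cite{Ding} or by optimizing over distributions of joint deterministic policies~\cite{DeWeese}. Annealing~\cite{Swenson} injects noise so that the objective can decrease. For unregularized product policies, the coordination examples of~\cite{ZhangPit} suggest that a policy gradient method can certify little more than stationarity.

Our proofs borrow several ideas. Making gradient descent on a designed model execute an algorithm, with parameters that store the answers to queries, goes back to~\cite{AbbeSandon,AbbeEtAl} in supervised learning. In NMARL such a simulation is constrained, because the trajectory must keep increasing an unknown nonconcave return and each parameter acts on one neighborhood only. Our splitting of a global improvement into local ones is related to bilateral trade with money~\cite{Feldman}, and our use of some agents as a reserve of return recalls Creutz's demon~\cite{Creutz}. Cutwidth bounds the energy barriers of spin systems in~\cite{Berger}. One lower bound uses the uncrossing argument of~\cite{BS}.

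\subsection{Motivation}
In the experiments of~\cite{Dai}, the return rises considerably from $\kappa_p=0$ to $\kappa_p=1$ and only slightly from $\kappa_p=1$ to $\kappa_p=2$. A stationarity theorem cannot distinguish these cases. It is not even clear that coupling should help. The agents still randomize independently and observe only their own states, so no new joint policy becomes available. Moreover, a locally optimal policy stays locally optimal under every continuous parameterization that represents it~\cite{Levin}.

This leads to the following question: \emph{Can parameter coupling alone make a policy gradient method globally near-optimal, and if so, with what radius and on which networks?}

\subsection{Contribution}
We answer this question for the class of parameterizations admitted in~\cite{Dai}, keeping the DSCP update unchanged.

(i) \textbf{One hop is as strong as any radius}: The policy gradient flow of any parameterization is bounded by the highest return reachable along a strictly improving path. For generic rewards, a single one-hop parameterization attains this bound up to any tolerance, without knowledge of the instance (see Theorem~\ref{th:collapse}). The mechanism is that a shared parameter lets the gain of one agent pay for the temporary loss of a neighbor, and such payments can be relayed across the network.

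(ii) \textbf{Global optimality guarantee}: From a random initial policy, improving paths reach the global optimum up to $O(\cw(\cG)/N)$, where $\cw$ denotes cutwidth (see Theorem~\ref{th:ceiling}). With small private reward bonuses, DSCP attains this gap on every instance (see Theorem~\ref{th:global}). On grids, its cost per agent can be made independent of $N$ (see Corollary~\ref{co:grid}).

(iii) \textbf{Matching impossibility results}: Uncoupled parameterizations leave a constant gap on all large networks, and no radius helps when the cutwidth is linear in $N$ (see Theorem~\ref{th:lower}). Together with (ii), this characterizes the networks on which coupling yields global optimality (see Corollary~\ref{co:iff}).

Section~\ref{s:pre} fixes notation, and Section~\ref{s:problem} describes the model and its landscape. Section~\ref{s:design} constructs the coupled policies, and Section~\ref{s:analysis} states the guarantees. Section~\ref{s:example} gives an example and Section~\ref{s:concl} concludes. Proofs are collected in the Appendix.

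\section{Preliminaries}\label{s:pre}
\subsection{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbf 1\{\cdot\}$ for an indicator, and $[y]_+=\max\{y,0\}$. A vector $x=(x_1,\dots,x_N)$ has one block per agent, $x_Z$ collects the blocks of a set $Z$, and $\nabla_i$ is the gradient in block $i$.

\subsection{Network}
The network $\cG(\cN,\mathcal E)$ is an undirected graph on $\cN=\{1,\dots,N\}$. The set $\cN_i^{\kappa}$ consists of the agents within distance $\kappa$ of $i$, including $i$, and $\cN_i=\cN_i^1$. Let $\cut(Z)$ be the number of edges with exactly one endpoint in $Z$. The \emph{cutwidth} $\cw(\cG)$ is the minimum, over all orderings of the agents, of the largest cut of an initial segment.

The cutwidth is $2$ for a ring and at most $2N^{1-1/D}$ for a $D$-dimensional grid with equal sides. It is $O(\sqrt N)$ for planar networks of bounded degree, by recursive use of separators~\cite{LT}. For bounded degree, the cutwidth is $o(N)$ if and only if the treewidth is $o(N)$, which follows from~\cite{Bottcher}.

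\section{The NMARL problem with coupled policies}\label{s:problem}
\subsection{The NMARL problem setup}
We use the model of~\cite{Dai} with a finite local state space $\cS$, a finite local action space $\cA$ with $|\cA|\ge2$, and a discount factor $\gamma\in(0,1)$. An \emph{instance} $I$ consists of local transition kernels $\mathcal P_i(s_i'|s_i,a_i)$ acting independently, rewards $r_i(s_{\cN_i},a_{\cN_i})$, and an arbitrary initial state distribution $\bm\rho$. The instances with $|r_i|\le R$ form a compact set $\mathcal I_R$. All instances below lie in $\mathcal I_2$.

\begin{assumption}\label{as:net}
$\cG$ is connected, has maximum degree at most $\Delta$, and has diameter at least three.
\end{assumption}

The last condition is automatic when $N>1+\Delta^2$.

A policy of agent $i$ is a table $x_i=(x_i(a|s))_{s,a}$. By dropping one action, we identify the set of tables with a convex body $\cX_i\subset\mathbb R^{|\cS|(|\cA|-1)}$. Let $\cX=\prod_i\cX_i$, with interior $\cX^\circ$. The total return is
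\begin{align}
f(x)=\sum_{i\in\cN}V_i(x_{\cN_i}),\qquad V_i=\E\Big[\sum_{\tau\ge0}\gamma^\tau r_{i,\tau}\Big],\label{eq:f}
\end{align}
where $r_{i,\tau}$ is the reward at time $\tau$. Put $f^*=\max_\cX f$ and $J^*=f^*/N$. Global optimality always refers to $J^*$, the best average return of stationary policies in which each agent observes its own state.

\begin{assumption}\label{as:pol}
A \emph{parameterization of radius $\kappa_p\ge0$} is a map $\bpi:\mathbb R^{dN}\to\cX^\circ$ whose block $\pi_i$ depends only on $\theta_{\cN_i^{\kappa_p}}$. The scores $\nabla_{\theta_j}\log\pi_i(a|s)$ exist, are bounded by some $B$, and are $L$-Lipschitz for some $L$.
\end{assumption}

This is the policy assumption of~\cite{Dai}. Write $F=f\circ\bpi$ and $J=F/N$. DSCP starts from $\bth_1=0$. In iteration $t$, it draws independent horizons $T_1\sim\mathrm{Geom}(1-\gamma)$ and $T_2\sim\mathrm{Geom}(1-\gamma^{1/2})$ on $\{0,1,\dots\}$, samples one trajectory, and sets
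\begin{align}
\theta_{i,t+1}=\theta_{i,t}&+\frac{c_\theta}{t(1-\gamma)N}\Big(\sum_{\tau=0}^{T_2}\gamma^{\tau/2}\!\!\sum_{j\in\cN_i^{\kappa_p+1}}\!\!r_{j,T_1+\tau}\Big)\notag\\
&\times\sum_{j\in\cN_i^{\kappa_p}}\nabla_{\theta_i}\log\pi_j(a_{j,T_1}|s_{j,T_1}).\label{eq:dscp}
\end{align}
For $\kappa_p\le1$ the true parameters are used. For $\kappa_p\ge2$, the policies and scores are evaluated at push-sum estimates of them.

We need only the following consequence of \cite[Lemma~3, Corollary~1, Theorem~3, and Remark~5]{Dai}. With $c=c_\theta/N$,
\begin{align}
&\bth_{t+1}=\bth_t+\frac ct\big(\nabla F(\bth_t)+\xi_t+\zeta_t\big),\label{eq:sa}\\
&\|\xi_t\|\le M,\qquad\|\zeta_t\|\le Mc\,\frac{1+\log t}{t},\notag
\end{align}
where $\xi_t$ is a martingale difference and $M$ depends on neither $c$ nor the instance. For $\kappa_p\le1$ we have $\zeta_t=0$. The exact-gradient counterpart of~\eqref{eq:sa} is the \emph{policy gradient flow}
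\begin{align}
\dot{\bvt}(t)=\nabla F(\bvt(t)),\qquad\bvt(0)=0.\label{eq:flow}
\end{align}

\subsection{Preliminary results}
Let $\cF_K(\cG)$ be the set of functions $\sum_ip_i/q_i$, where $p_i$ and $q_i$ are polynomials in $x_{\cN_i}$ of degree at most $K$ with $|p_i|\le K$ and $1/K\le q_i\le K$ on $\cX$. It is a compact subset of $C^2(\cX)$.

\begin{lemma}\label{le:class}
There is $K=K(\Delta,|\cS|,|\cA|,\gamma)$ such that~\eqref{eq:f} defines a continuous map from $\mathcal I_2$ to $\cF_K(\cG)$.
\end{lemma}

An agent whose policy has no effect on the return cannot relay a payment. Accordingly, call $x\in\cX^\circ$ \emph{regular} for $f$ if every edge has an endpoint $i$ with $\nabla_if(x)\ne0$. A random $f\in\cF_K(\cG)$ is \emph{generic} if:

(G1) for each fixed $x\in\cX^\circ$, almost surely $\nabla_if(x)\ne0$ for all $i$;

(G2) for each fixed closed segment in $\cX^\circ$, almost surely all of its points are regular.

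\begin{assumption}\label{as:gen}
The random instance is obtained from a random instance $I^0$ by adding a term $u_i(s_i,a_i)$ to each $r_i$. Given $I^0$, the vector $u=(u_i(s,a))_{i,s,a}$ has a density.
\end{assumption}

This covers reward tables with a joint density given the dynamics. It also covers any fixed instance with arbitrarily small uniform bonuses.

\begin{lemma}\label{le:gen}
Under Assumption~\ref{as:gen}, $f$ is generic.
\end{lemma}

A piecewise $C^1$ path in $\cX^\circ$, defined on a compact interval, is \emph{ascending} if the derivative of $f$ along it is positive everywhere, including the one-sided derivatives at its corners and ends. This property survives small translations of the path and small changes of $f$. It also passes to sufficiently fine inscribed polygons, and it survives small changes of their vertices.

The \emph{ascent ceiling} $f^\uparrow(x)$ is the supremum of $f$ over $x$ and the endpoints of all ascending paths from $x$. It is lower semicontinuous in $(f,x)$, hence measurable. Put $J^\uparrow=f^\uparrow/N$.

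\begin{theorem}\label{th:ceiling}
Suppose Assumption~\ref{as:net} holds. Let $\bar x$ be the uniform policy, and draw $x^0$ uniformly from $\frac12(\cX+\bar x)$. Every $f\in\cF_K(\cG)$ satisfies
\begin{align}
\E\big[f^*-f^\uparrow(x^0)\big]\le C_0\,\cw(\cG),
\end{align}
where $C_0$ depends only on $\Delta$, $|\cS|$, $|\cA|$, and $K$.
\end{theorem}

Theorem~\ref{th:ceiling} shows that, when the cutwidth is small, poor local maxima can be avoided without ever lowering the return. However, the path depends on the unknown instance and moves distant agents in concert. The next section removes both obstacles.

\section{One-hop coupled policy design}\label{s:design}
\subsection{Local plans}
Fix a closed walk $i_0,i_1,\dots,i_n=i_0$ in which consecutive agents are equal or adjacent and every agent occurs twice in succession. Extend it periodically. Let $E_k$ be the space of vectors whose blocks vanish outside $\cN_{i_{k-1}}\cap\cN_{i_k}$.

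A \emph{plan} is a finite sequence $(v_1,v_2,\dots)$ with $v_k\in E_k$ whose length is a multiple of $n$. It is \emph{ascending from $x$} if the polygon that starts at $x$ and has these increments is ascending. The empty plan counts as ascending.

\begin{lemma}\label{le:exchange}
Suppose Assumption~\ref{as:net} holds. Let $g=\nabla f(x)$ at a regular point $x$.

(i) If the projection of a vector $y$ on each $E_k$ is a multiple of the projection of $g$, then $y$ is a multiple of $g$.

(ii) Every $v$ with $\langle g,v\rangle>0$ can be written as $v_1+\dots+v_n$ with $v_k\in E_k$ and $\langle g,v_k\rangle>0$.

(iii) Every ascending polygon of regular points can be replaced by an ascending plan with the same endpoints.
\end{lemma}

\subsection{Sign trees and the coupled policy}
A \emph{sign tree} rooted at $x^0$ is a finite set $\cT$ of strings over $\{-1,+1\}$, closed under taking prefixes, together with a vector $v_\nu\in E_{|\nu|+1}$ for every $\nu\in\cT$. A \emph{branch} is a string $\sigma_1\cdots\sigma_\ell\notin\cT$ whose proper prefixes lie in $\cT$. It defines the polygon from $x^0$ with increments $\sigma_kv_{\sigma_1\cdots\sigma_{k-1}}$.

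We say that $f$ \emph{follows} the tree if the polygon of some branch is ascending for $f$. Two branches separate in opposite directions, so this branch is unique. We denote its endpoint by $e(f)$. Thus each node tests the sign of one directional derivative and moves uphill, and later moves may depend on all earlier signs.

We now turn a sign tree into a parameterization. Fix a smooth odd function $\phi$ with $\phi'>0$ on $(-1,1)$ and $\phi=1$ on $[1,\infty)$. For $\delta\in(0,\frac12)$, let $\chi$ be smooth with $\chi=0$ on $(-\infty,1-\delta]$, $\chi'>0$ on $(1-\delta,2)$, and $\chi=1$ on $[2,\infty)$.

Give agent $i_{|\nu|+1}$ one scalar parameter $\theta_\nu$ for each $\nu\in\cT$, and pad with unused coordinates to a common dimension $d$. For $\lambda\in(0,1)$, put $w_\nu=\lambda^{|\nu|+1}\theta_\nu$. The \emph{gates} are $\chi_\emptyset=1$ at the root and $\chi_{\nu\sigma}=\chi(\sigma w_\nu)$ at the child $\nu\sigma$ of $\nu$. Define
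\begin{align}
y(\bth)&=x^0+\sum_{\nu\in\cT}\big[\chi_\nu\phi(w_\nu)+(1-\chi_\nu)\phi(w_\nu)^3\big]v_\nu,\notag\\
\pi_i(\bth)&=\bar x_i+\psi\big(y_i(\bth)\big)\big(y_i(\bth)-\bar x_i\big).\label{eq:policy}
\end{align}
Here $\psi$ is a smooth $[0,1]$-valued cutoff with compact support in the interior of $\cX_i$.

Term $\nu$ involves parameters of $i_{|\nu|}$ and $i_{|\nu|+1}$ only, and it affects only agents within one hop of both. The values of $\bpi$ stay in a compact subset of $\cX^\circ$, and its first two derivatives are bounded. Hence~\eqref{eq:policy} satisfies Assumption~\ref{as:pol} with $\kappa_p=1$.

\begin{remark}
While its gate is closed, the parameter of a node rests at the flat point of $\phi^3$. Once $|w_\nu|\ge1$, the bracket in~\eqref{eq:policy} equals $\pm1$ whatever the gate does. A completed move is therefore never undone.
\end{remark}

To treat every instance, we randomize. A \emph{design} of radius $\kappa_p$ is a probability distribution on finitely many parameterizations of that radius. It may depend on $\cG$, $\cS$, $\cA$, and $\gamma$, but not on the instance. It is used as in Algorithm~\ref{alg}.

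\begin{algorithm}
\caption{DSCP with a randomized design}\label{alg}
\textbf{Input:} A design and a constant $c_\theta>0$\;
Draw one parameterization $\bpi$ from the design\;
Each agent $i$ draws, once, independent bonuses $u_i(s,a)$ uniform on $[-1/N,1/N]$\;
Run~\eqref{eq:dscp} from $\bth_1=0$ with the rewards $r_i+u_i(s_i,a_i)$\;
\textbf{Output:} The policies $\bpi(\bth_t)$.
\end{algorithm}

The best worst-case gap at radius $\kappa_p$ is
\begin{align}
\Gamma_{\kappa_p}(\cG)=\inf_{\text{designs}}\limsup_{c_\theta\to0}\sup_{I\in\mathcal I_1}\limsup_{t\to\infty}\E\big[J^*-J(\bth_t)\big],\label{eq:gamma}
\end{align}
where $J^*$ and $J$ refer to the original rewards.

\section{Convergence analysis}\label{s:analysis}
\subsection{Intermediate lemmas}
The first lemma shows that one sign tree can learn enough about $f$, while moving only uphill, to select a nearly highest ascending path.

\begin{lemma}\label{le:tree}
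Suppose Assumption~\ref{as:net} holds. Let $f$ be generic, $x^0\in\cX^\circ$, and $\epsilon>0$. There are a sign tree rooted at $x^0$ and a compact set $\cK\subset\cF_K(\cG)$ of probability at least $1-\epsilon$ such that every $f\in\cK$ follows the tree and satisfies $f(e(f))\ge f^\uparrow(x^0)-\epsilon$.
\end{lemma}

The next two lemmas pass from the tree to the flow, and from the flow to the sampled iteration.

\begin{lemma}\label{le:real}
Suppose every $f$ in a compact set $\cK\subset\cF_K(\cG)$ follows a sign tree rooted at $x^0$. Then $\delta$, $\psi$, and $\lambda$ can be chosen so that~\eqref{eq:policy} satisfies $\bpi(0)=x^0$ and $\bpi(\bvt(t))\to e(f)$ for all $f\in\cK$.
\end{lemma}

\begin{lemma}\label{le:sa}
Let $F$ be bounded, let $\nabla F$ be bounded by $M$ and $M$-Lipschitz, and let~\eqref{eq:sa} hold with $\bth_1=0$ and $c\le1$.

(i) $F(\bth_t)$ converges almost surely, $\|\bth_{t+1}-\bth_t\|\le3Mc$, and $\E\sup_{t\le t'}[F(\bth_t)-F(\bth_{t'})]\le C_Mc$.

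(ii) For every $T>0$ there is $t_0=t_0(c,T)$ such that $\E\sup_{t\ge t_0}[F(\bvt(T))-F(\bth_t)]_+\le C_{M,T}\,c$.

The constants depend only on their subscripts.
\end{lemma}

\subsection{Main results}
\begin{theorem}\label{th:collapse}
Suppose Assumption~\ref{as:net} holds, and let $x^0\in\cX^\circ$.

(i) For every instance and every parameterization of any radius with $\bpi(0)=x^0$, we have $\lim_{t\to\infty}J(\bvt(t))\le J^\uparrow(x^0)$.

(ii) For every law of instances satisfying Assumption~\ref{as:gen} and every $\epsilon>0$, there is a nonrandom parameterization of radius one, with $\bpi(0)=x^0$, such that DSCP satisfies
\begin{align}
\mathbb P\Big(\lim_{t\to\infty}J(\bth_t)\ge J^\uparrow(x^0)-\epsilon\Big)\ge1-\epsilon
\end{align}
for all sufficiently small $c_\theta$. The same bound holds for the flow.
\end{theorem}

Part (i) applies even to a parameterization that couples all agents and is tailored to the instance. By part (ii), neither advantage raises the limiting return of the flow for generic rewards.

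\begin{theorem}\label{th:global}
Suppose Assumption~\ref{as:net} holds. There is $C=C(\Delta,|\cS|,|\cA|,\gamma)$ such that, for every $\kappa_p\ge1$,
\begin{align}
\Gamma_{\kappa_p}(\cG)\le C\,\frac{\cw(\cG)}{N}.
\end{align}
\end{theorem}

The gap is thus $O(1/N)$ on rings, $O(N^{-1/2})$ on planar networks, and $O(N^{-1/D})$ on $D$-dimensional grids. The transitions, the bounded rewards, and the initial distribution are arbitrary.

\begin{theorem}\label{th:lower}
Suppose Assumption~\ref{as:net} holds.

(i) If $|\cA|\ge3$ and $N\ge1000$, then
\begin{align}
\Gamma_0(\cG)\ge\frac{1}{72\Delta(1-\gamma)}.
\end{align}

(ii) If $\cw(\cG)\ge64\Delta$ and $|\cA|\ge32\Delta N/\cw(\cG)$, then for every $\kappa_p\ge0$,
\begin{align}
\Gamma_{\kappa_p}(\cG)\ge\frac{1}{128\Delta^2(1-\gamma)}\Big(\frac{\cw(\cG)}{N}\Big)^2.
\end{align}
\end{theorem}

\begin{corollary}\label{co:iff}
For a sequence of connected networks $\cG_N$ with $N\to\infty$ and degrees at most $\Delta$, the following are equivalent:

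(a) $\cw(\cG_N)=o(N)$;

(b) $\Gamma_1(\cG_N)\to0$ for all fixed $\cS$, $\cA$, and $\gamma$;

(c) $\inf_{\kappa_p}\Gamma_{\kappa_p}(\cG_N)\to0$ for all fixed $\cS$, $\cA$, and $\gamma$.
\end{corollary}

Indeed, (a) implies (b) by Theorem~\ref{th:global}, and (b) implies (c). If (a) fails, then Theorem~\ref{th:lower}(ii) applies along a subsequence with one fixed action space, so (c) fails.

\begin{remark}
These results describe what the class in Assumption~\ref{as:pol} can achieve, and they do not provide a practical architecture. The sign tree contains a list of plans and may be enormous. We prove no explicit bound on $d$, $B$, $L$, or the number of iterations, and we make no positive claim about the averaged softmax policy tested in~\cite{Dai}. The lower bounds concern small learning rates. They do not apply to methods that deliberately lower the return, such as annealing.
\end{remark}

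\subsection{Extended results for grid networks}
The design behind Theorem~\ref{th:global} grows with the network. On grids, independent copies of one design can run in separate boxes.

\begin{corollary}\label{co:grid}
Fix $D$, $\cS$, $\cA$, $\gamma$, and $\epsilon>0$. There are constants $N_0,d,B,L,c,t_0$ and a bonus amplitude, all independent of $N$, with the following property. Every $D$-dimensional grid with equal sides and $N\ge N_0$ has a design of radius one with these $d,B,L$ such that Algorithm~\ref{alg}, run with this amplitude and $c_\theta=cN$, satisfies
\begin{align}
\E\big[J^*-J(\bth_t)\big]\le\epsilon\quad\text{for all }I\in\mathcal I_1\text{ and }t\ge t_0.
\end{align}
\end{corollary}

The factor $N$ in $c_\theta$ only cancels the factor $1/N$ in~\eqref{eq:dscp}. Hence the number of trajectories, and the memory and communication of each agent, are bounded independently of $N$.

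\section{Illustrative example}\label{s:example}
The following example shows a single payment. Take the path $1$--$2$--$3$, with one state, three actions, and the uniform initial policy. Each agent has a marked action. Let $z_i$ indicate that agent $i$ plays it, and let $p_i$ be its probability. Set
\begin{align}
r_1=\tfrac12z_1z_2-\mathbf 1\{z_1\ne z_2\},\qquad r_2=0,\qquad r_3=z_3.\label{eq:trap}
\end{align}
Then $(1-\gamma)f=h(p_1,p_2)+p_3$, where
\begin{align}
h(p_1,p_2)=\tfrac52\big(p_1-\tfrac25\big)\big(p_2-\tfrac25\big)-\tfrac25.\label{eq:h}
\end{align}
The maximum of $(1-\gamma)f$ is $3/2$.

If $\kappa_p=0$, the parameters of agents $1$ and $2$ follow the gradient of $h$ alone, so $h$ cannot decrease along the flow. Since $h(\frac13,\frac13)>-\frac25$, the pair never leaves $[0,\frac25]^2$, where $h\le0$. Every uncoupled parameterization therefore ends with $(1-\gamma)f\le1$.

Now let all three agents read one parameter $\theta$ of agent $2$, with $p_i=p=e^\theta/(e^\theta+2)$. Then $(1-\gamma)f=\frac52p^2-p$ is strictly increasing for $p\ge\frac13$, and the flow converges to the optimum. While $p<\frac25$, agent $3$ pays for the loss of the pair. This parameterization knows the marked actions, whereas a sign tree discovers such information during learning.

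\section{Conclusions}\label{s:concl}
Although parameter coupling adds no joint policies, it changes what a policy gradient method can reach. For generic rewards, one hop attains the ascent ceiling, which bounds the flow at every radius. Among bounded-degree networks, this gives global near-optimality exactly when the cutwidth is sublinear, whereas uncoupled policies fail on all large networks. It remains open whether parameterizations of polynomial size can attain these guarantees on rings or grids.

\section{Appendix}
\subsection{Proof of Lemma~\ref{le:class}}
\begin{IEEEproof}
The joint state of $\cN_i$ is a Markov chain on $k\le|\cS|^{\Delta+1}$ states. Its transition matrix $P$ and mean reward vector $\bar r$ have entries that are polynomials in $x_{\cN_i}$ of degree at most $\Delta+1$. We have $V_i=\bm\rho_{\cN_i}^\top(\mathrm{Id}-\gamma P)^{-1}\bar r$, where $\bm\rho_{\cN_i}$ is the marginal of $\bm\rho$.

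Cramer's rule gives $V_i=p_i/q_i$ with $q_i=\det(\mathrm{Id}-\gamma P)$. The eigenvalues of $P$ lie in the unit disc and the nonreal ones come in conjugate pairs, so $(1-\gamma)^k\le q_i\le(1+\gamma)^k$. Also $|p_i|\le2q_i/(1-\gamma)$. The degrees are bounded, and all coefficients are continuous in $I$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:gen}}
\begin{IEEEproof}
Condition on $I^0$, and let $f^0$ be its return. The term $u_i$ adds $\sum_sO_s(x_i)\sum_ax_i(a|s)u_i(s,a)$ to the return, where $O_s(x_i)$ is the expected discounted number of visits of agent $i$ to $s$. Hence
\begin{align}
\nabla_if(x)=\nabla_if^0(x)+U_i(x_i)u_i\label{eq:affine}
\end{align}
for a smooth matrix function $U_i$.

This matrix is nonzero at every interior $x_i$. To see this, take a state $s$ of positive initial probability, and take $u_i\ne0$ supported on $s$ with $\sum_ax_i(a|s)u_i(s,a)=0$. Then $u_i(s,\cdot)$ is not constant, and $U_i(x_i)u_i$ is $O_s(x_i)>0$ times the gradient of a nonconstant affine function. So~\eqref{eq:affine} vanishes only on a null set of $u$, which proves (G1).

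For (G2), fix an edge $\{i,j\}$ and parameterize the segment by $t$. Cover it by finitely many intervals on each of which a fixed entry of $U_i$ and a fixed entry of $U_j$ are nonzero. On such an interval, $\nabla_if=\nabla_jf=0$ determines one coordinate of $u_i$ and one of $u_j$ as smooth functions of $t$ and the other coordinates of $u$. The exceptional vectors $u$ thus lie in finitely many smooth images of sets of dimension $\dim u-1$. These images are null.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:ceiling}}
\begin{IEEEproof}
Write $\cw=\cw(\cG)\ge1$ and $V_k=p_k/q_k$. All constants depend only on $\Delta,|\cS|,|\cA|,K$, and $C$ may change from line to line.

\emph{Step 1: Initial slopes.} Let $g_i=\nabla_if$, $\omega_i=\max_\cX\|g_i\|\le C$, and $W=\sum_i\omega_i$. We may assume $W>0$. The function $g_i$ is a polynomial vector of bounded degree in $x_{\cN_i^2}$, divided by $\prod_{k\in\cN_i}q_k^2$. This denominator is bounded above and away from zero, and it has bounded gradient. Equivalence of norms on a finite-dimensional polynomial space gives a constant $c_1>0$ with
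\begin{align}
\E\|g_i(x^0)\|\ge c_1\omega_i,\qquad\max_\cX\|\nabla g_i\|\le C\omega_i.\label{eq:norms}
\end{align}
Changing the tables of a set $Z$ changes $f$ by at most $C\sum_{i\in Z}\omega_i$. In particular, $f^*-f\le CW$.

Let $Y=\sum_i\|g_i(x^0)\|$. Terms at distance more than four are independent, so $\mathrm{Var}\,Y\le CW$. By Chebyshev's inequality, $\mathbb P(Y<c_1W/2)\le C/W$. This event contributes at most $C$ to the expected gap. From now on, fix $x^0$ with $Y\ge c_1W/2$.

Call $i$ \emph{good} if $\|g_i(x^0)\|>c_2\sum_{j\in\cN_i^2}\omega_j$, where $c_2=c_1/(4+4\Delta^2)$. The other agents contribute at most $c_1W/4$ to $Y$, so the good agents contribute at least $c_1W/4$.

\emph{Step 2: A reserve of return.} For a nonempty set $Z$ of good agents, let $\bar Z=\bigcup_{i\in Z}\cN_i^2$. Let $v$ have blocks $g_i(x^0)/\|g_i(x^0)\|$ on $Z$ and zero elsewhere. If $x$ agrees with $x^0$ on $\bar Z$, then $H(\tau)=f(x+\tau v)-f(x)$ does not depend on $x$, because its derivative involves only $g_i$ with $i\in Z$.

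Good agents satisfy $\omega_i\le\|g_i(x^0)\|/c_2$. By~\eqref{eq:norms}, there is therefore a constant $\tau_0>0$ such that, for $0\le\tau\le\tau_0$, the moved tables stay interior and
\begin{align}
H'(\tau)\ge\tfrac12\sum_{i\in Z}\|g_i(x^0)\|>0.\label{eq:reserve}
\end{align}

\emph{Step 3: A sweep with small losses.} Among the policies that agree with $x^0$ on $\bar Z$, choose an interior one, $y$, whose value is within $1$ of the maximum. Number the agents in an order attaining the cutwidth. For $t\in[0,N]$, let $x(t)$ be the path that moves agent $k$ linearly from $x^0_k$ to $y_k$ during $[k-1,k]$. Put $G(t)=f(x(t))$. We claim that
\begin{align}
G(t')\ge G(t)-C_1\cw\quad\text{for all }t\le t',\label{eq:draw}
\end{align}
with a constant $C_1$ independent of $Z$.

For integers $a\le b$, obtain $y'$ from $y$ by resetting agents $a+1,\dots,b$ to $x^0$. Then $f(y)-f(y')\ge-1$. A term $V_k$ contributes equally to this difference and to $G(b)-G(a)$, unless $\cN_k$ meets both $\{a+1,\dots,b\}$ and $\{b+1,\dots,N\}$. In that case $k$ is an endpoint of an edge leaving $\{1,\dots,b\}$. There are at most $2\cw$ such terms, and $|V_k|\le K^2$. Noninteger times cost a further constant. This proves~\eqref{eq:draw}.

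\emph{Step 4: Paying for the losses.} Let $Q=2(C_1\cw+1)/\tau_0$. If $c_1W/4<Q$, then already $f^*-f(x^0)\le C\cw$. Otherwise, choose a minimal set $Z$ of good agents with $\sum_{i\in Z}\|g_i(x^0)\|\ge Q$. This sum is at most $Q+C$. Hence $\sum_{j\in\bar Z}\omega_j\le C\cw$ and $f(y)\ge f^*-C\cw$. By~\eqref{eq:reserve}, $H(\tau_0)\ge C_1\cw+1$.

The running maximum $\bar G(t)=\max_{t'\le t}G(t')$ is piecewise $C^1$, since $G$ is piecewise rational. By~\eqref{eq:draw}, we can define
\begin{align}
\tau(t)=H^{-1}\big(\bar G(t)-G(t)+t/N\big)\in[0,\tau_0].\notag
\end{align}
The path $x(t)+\tau(t)v$ starts at $x^0$ and has value $\bar G(t)+t/N$. It is ascending and ends above $f(y)$. Thus $f^*-f^\uparrow(x^0)\le C\cw$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:exchange}}
\begin{IEEEproof}
(i) Every agent occurs twice in succession in the walk, so $y_{\cN_i}=\alpha_ig_{\cN_i}$ for some scalars $\alpha_i$. For an edge $\{i,j\}$, both neighborhoods contain $i$ and $j$, and $(g_i,g_j)\ne0$. Hence $\alpha_i=\alpha_j$, and connectivity gives the claim.

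(ii) By (i), the orthogonal complement of $\sum_k(E_k\cap g^\perp)$ is the line spanned by $g$. This sum therefore equals $g^\perp$. Each set $\cN_{i_{k-1}}\cap\cN_{i_k}$ contains an edge, so there is $v_k'\in E_k$ with $\langle g,v_k'\rangle=\langle g,v\rangle/n$. Write $v-\sum_kv_k'=\sum_kv_k''$ with $v_k''\in E_k\cap g^\perp$, and take $v_k=v_k'+v_k''$.

(iii) It suffices to treat one segment, with increment $v$. At each of its points, (ii) gives a decomposition whose inequalities persist on a ball in $\cX^\circ$ around that point. Finitely many of the concentric balls of half the radius cover the segment. Cut the segment into $m$ equal pieces. Replace each piece by $(v_1/m,\dots,v_n/m)$, using the decomposition of a smaller ball that contains its starting point. For large $m$, these $n$ moves stay in the larger ball, so they are ascending.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:tree}}
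\begin{IEEEproof}
\emph{Step 1: A finite list of plans.} By (G2), almost surely every segment in $\cX^\circ$ whose endpoints are rational or equal to $x^0$ consists of regular points. Approximate an ascending path by a polygon of such segments, apply Lemma~\ref{le:exchange}(iii), and perturb the increments. Almost surely, this gives a plan with rational entries that is ascending from $x^0$ and ends above $f^\uparrow(x^0)-\epsilon/2$.

Enumerate the rational plans, starting with the empty one. For an integer $m$, call one of the first $m$ plans \emph{robust} for $f$ if it is ascending from every point within distance $1/m$ of $x^0$. Let $\Lambda(f)$ be the first robust plan with the largest final value when started at $x^0$. Fix $m$ so large that this value exceeds $f^\uparrow(x^0)-\epsilon/2$ with probability at least $1-\epsilon/4$. The map $\Lambda$ is Borel, takes finitely many values, and is unchanged by increasing affine transformations of $f$.

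Choose $\delta_0\in(0,1/m]$ so that the closed $\delta_0$-ball around $x^0$ lies in $\cX^\circ$, and a displacement of size at most $\delta_0$ changes any $f\in\cF_K(\cG)$ by at most $\epsilon/2$. It remains to determine $\Lambda(f)$ by ascending moves inside this ball.

\emph{Step 2: Test points.} For $f,\tilde f\in\cF_K(\cG)$, every $2\times2$ minor of the matrix $(\nabla f,\nabla\tilde f)$ is a polynomial divided by a positive function. The degree of this polynomial is at most some $D_0$ independent of $f$ and $\tilde f$. Let $H$ be the dimension of the space of polynomials of degree at most $D_0$.

Draw independent standard Gaussian vectors $b_k\in E_k$ for $k\le Hn$. For a sign string $\sigma$ and $h>0$, define
\begin{align}
y_j=x^0+h\sum_{k\le jn}\sigma_kb_k,\qquad j=1,\dots,H.\notag
\end{align}
These points have a joint density, since $E_1+\dots+E_n$ is the whole space. Their interpolation determinant is a nonzero polynomial in the points. Hence, almost surely, no nonzero polynomial of degree at most $D_0$ vanishes at all of them. This property does not depend on $h$.

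By (G1) and Fubini's theorem, we can fix the $b_k$ so that this property holds for every $\sigma$, and the signs $\sigma_k(f)=\mathrm{sgn}\langle\nabla f(x^0),b_k\rangle$ are almost surely nonzero. Then fix $h$ so small that $h\sum_k\|b_k\|\le\delta_0/2$ and, with probability at least $1-\epsilon/4$, the plan $(h\sigma_k(f)b_k)_k$ is ascending from $x^0$. Let $y_j(f)$ be the resulting test points. They range over a finite set.

\emph{Step 3: Signs determine the plan.} By Gaussian sampling, (G1), and Fubini's theorem again, fix vectors $b_k'\in E_k$, $k\ge1$, with two properties. For each $k$, the sequence $(b'_{k+ln})_{l\ge0}$ is dense in $E_k$. Almost surely, all signs $\sigma'_{j,k}(f)=\mathrm{sgn}\langle\nabla f(y_j(f)),b_k'\rangle$ are nonzero.

By Lusin's theorem, there is a compact set $\cK$ of probability at least $1-\epsilon$ on which the events of Steps 1 and 2 hold, all these signs are nonzero, all blocks of every $\nabla f(y_j(f))$ are nonzero, and $\Lambda$ is continuous. Each sign is continuous on $\cK$.

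Suppose that $f,\tilde f\in\cK$ share all signs $\sigma$ and $\sigma'$. Then they share their test points. By density, the projections of $\nabla f(y_j)$ and $\nabla\tilde f(y_j)$ on each $E_k$ are positive multiples of each other. By Lemma~\ref{le:exchange}(i), so are the gradients. All minors thus vanish at the test points, and therefore identically.

Near $y_1$ we can use $f$ as a coordinate, and it follows that $\tilde f=\Psi\circ f$ there for a smooth $\Psi$ with $\Psi'>0$. Take agents $i$ and $i'$ at distance at least three. No neighborhood $\cN_k$ contains both, so the mixed derivatives of $f$ and $\tilde f$ in these blocks vanish. Consequently,
\begin{align}
0=\nabla_i\nabla_{i'}^\top\tilde f=\Psi''(f)\,\nabla_if\,(\nabla_{i'}f)^\top.\notag
\end{align}
Both gradient blocks are nonzero near $y_1$, so $\Psi$ is affine there. Since $f$ and $\tilde f$ are rational, the affine relation holds on all of $\cX$. Hence $\Lambda(f)=\Lambda(\tilde f)$.

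It follows that, for some multiple $n'$ of $n$, the signs $\sigma$ and $(\sigma'_{j,k})_{j\le H,k\le n'}$ already determine $\Lambda$ on $\cK$. Otherwise, compactness and continuity would give two functions in $\cK$ with all signs equal and different plans.

\emph{Step 4: The tree.} For $j=1,\dots,H$ in turn, use the $n$ vectors $hb_{(j-1)n+1},\dots,hb_{jn}$ and then the $n'$ vectors $h'b'_1,\dots,h'b'_{n'}$, regardless of earlier signs. At the end, append the plan $\Lambda$ determined by the observed signs, as a chain of nodes continued along the sign $+1$. Append nothing if no $f\in\cK$ has these signs. All groups of moves have lengths divisible by $n$, so every vector lies in the required space.

By compactness, for one small $h'>0$, every $f\in\cK$ ascends through the first part with exactly the signs $\sigma(f)$ and $\sigma'(f)$, and ends it within $\delta_0$ of $x^0$. The robust plan $\Lambda(f)$ is ascending from there, and its final value is at least $f^\uparrow(x^0)-\epsilon$.
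\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:real}}
\begin{IEEEproof}
\emph{Step 1: Reduction to one branch.} Fix $f\in\cK$ with branch $\sigma_1\cdots\sigma_\ell$. Put $z_k=\sigma_kw_{\sigma_1\cdots\sigma_{k-1}}$ and $b_k=\sigma_kv_{\sigma_1\cdots\sigma_{k-1}}$, with the conventions $z_0=2$ and $z_{\ell+1}=0$.

Suppose that all $z_k\ge0$ and all other parameters vanish. Then every node off the branch has a closed gate, and its term in~\eqref{eq:policy} vanishes together with its gradient. At such points the flow leaves the other parameters at zero and satisfies
\begin{align}
\dot z_k&=\lambda^{2k}(\alpha_k\mu_k+\beta_k\mu_{k+1}),\label{eq:z}\\
\alpha_k&=\phi'(z_k)\big[\chi(z_{k-1})+3(1-\chi(z_{k-1}))\phi(z_k)^2\big],\notag\\
\beta_k&=\chi'(z_k)\big[\phi(z_{k+1})-\phi(z_{k+1})^3\big].\notag
\end{align}
Here $\mu_k$ is the derivative of the return with respect to $y$ in the direction $b_k$, and $\beta_0=\beta_\ell=0$.

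The functions that follow a given branch form an open set. These sets partition $\cK$, so each meets $\cK$ in a compact set. Hence there are $\delta_1,\underline\mu,\overline\mu>0$, common to all $f\in\cK$, such that the closed $\delta_1$-neighborhood of the $k$th segment of the branch lies in $\cX^\circ$ and $\underline\mu\le\langle\nabla f,b_k\rangle\le\overline\mu$ on it. Choose $\psi$ so that $\bpi=y$ on an open set containing all these neighborhoods.

Let $\mathcal R$ be the set of $z\in[0,\infty)^\ell$ such that, for $1\le k<\ell$,
\begin{align}
z_{k+1}>0\Rightarrow z_k\ge1-\delta,\qquad z_{k+1}>\delta\Rightarrow z_k\ge1.\label{eq:R}
\end{align}
Suppose $z\in\mathcal R$, $z_{k-1}\ge1-\delta$, and $z_k<1$. Then $z_j\ge1$ for $j\le k-2$, $z_{k+1}\le\delta$, and $z_j=0$ for $j\ge k+2$. So $y$ is within $O(\delta)$ of the $k$th segment. Fix $\delta$ so that this distance is below $\delta_1$.

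In $\mathcal R$, the conditions $z_{k-1}\ge1-\delta$ and $z_k<1$ hold whenever $\alpha_k\ne0$ or $\beta_{k-1}\ne0$. Therefore~\eqref{eq:z} is unchanged on $\mathcal R$ if every $\mu_k$ is truncated to $[\underline\mu,\overline\mu]$. We study the truncated system, which is Lipschitz. If its solution from zero stays in $\mathcal R$, then it is the true flow by uniqueness.

\emph{Step 2: The solution stays in $\mathcal R$.} The truncated vector field is nonnegative on $[0,\infty)^\ell$. So this orthant is invariant, and all $z_k$ are nondecreasing. As long as $z_k\le1-\delta$, the equations for $z_{k+1},\dots,z_\ell$ have the zero solution. This gives the first implication in~\eqref{eq:R}.

For the second, suppose that $z_{k+1}$ reaches $\delta$ while $z_k<1$. We have $\dot z_{k+1}\le C_\delta\lambda^{2k+2}$, so $z_{k+1}$ has spent time at least $\delta/(2C_\delta\lambda^{2k+2})$ in $[\delta/2,\delta]$. During that time $z_k\in[1-\delta,1]$, and
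\begin{align}
\alpha_k&\ge\phi'(z_k)\min\{1,3\phi(1/2)^2\},\notag\\
\beta_k&\ge\chi'(z_k)\min_{[\delta/2,\delta]}(\phi-\phi^3).\notag
\end{align}
Since $\phi'+\chi'>0$ on $[1-\delta,1]$, we get $\dot z_k\ge c_\delta\lambda^{2k}$. The positive constants $c_\delta$ and $C_\delta$ do not depend on $\lambda$, $k$, or $f$. Thus $z_k$ has grown by at least $c_\delta\delta/(2C_\delta\lambda^2)$. For small $\lambda$ this exceeds one, a contradiction.

\emph{Step 3: The branch is completed.} We show by induction that $\lim_tz_k\ge1$. If this holds for $k-1$, then $\chi(z_{k-1})$ is eventually bounded away from zero. If $\lim_tz_k<1$, the same is then true of $\alpha_k$ and $\dot z_k$, which is impossible. Hence the coefficient of every $b_k$ in~\eqref{eq:policy} tends to one, and $\bpi(\bvt(t))\to e(f)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:sa}}
\begin{IEEEproof}
(i) The bound on the steps follows from~\eqref{eq:sa}. By smoothness,
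\begin{align}
F(\bth_{t+1})-F(\bth_t)\ge\frac ct\langle\nabla F(\bth_t),\xi_t\rangle-C_M'c^2\frac{1+\log t}{t^2}.\notag
\end{align}
The last terms sum to $O(c^2)$. The first terms on the right form a martingale whose $L^2$ norm is $O(c)$, so Doob's inequality gives the stated expectation bound. This martingale converges almost surely. Subtracting the partial sums of the right-hand side from $F(\bth_t)$ leaves a nondecreasing, almost surely bounded sequence. So $F(\bth_t)$ converges.

(ii) Let $t_0$ be the first index with $\sum_{t<t_0}c/t\ge T$. The iteration is an Euler scheme for~\eqref{eq:flow}. Its local discretization errors and the terms $c\zeta_t/t$ sum to $O(c^2)$, and $\E\sup_k\|\sum_{t\le k}c\xi_t/t\|=O(c)$ by Doob's inequality. The discrete Gronwall inequality yields $\E\|\bth_{t_0}-\bvt(T)\|=O(ce^{M(T+1)})$. Since $F$ is $M$-Lipschitz, (i) completes the proof.
\end{IEEEproof}

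\subsection{Proof of Theorem~\ref{th:collapse}}
\begin{IEEEproof}
(i) The path $\bpi(\bvt(t))$ is $C^1$, and the derivative of $f$ along it is $\|\nabla F(\bvt(t))\|^2$. By uniqueness for~\eqref{eq:flow}, this derivative is either always zero or always positive. So the path is constant, or it is ascending on every bounded interval.

(ii) Apply Lemmas~\ref{le:gen} and~\ref{le:tree} with $\epsilon/3$, and then Lemma~\ref{le:real}. This proves the claim for the flow. Choose $T$ so that $F(\bvt(T))\ge f^\uparrow(x^0)-2\epsilon/3$ with probability at least $1-2\epsilon/3$. Lemma~\ref{le:sa} applies with the same $M$ to all instances. By Markov's inequality, for small $c_\theta$, we have $\lim_tF(\bth_t)\ge F(\bvt(T))-\epsilon/3$ with probability at least $1-\epsilon/3$. Dividing by $N$ gives the result.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:global}}\label{ap:global}
\begin{IEEEproof}
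\emph{Step 1: A minimax argument.} Let $\Omega$ be a compact metric space and $u$ a random vector. Let $f_{I,u}\in\cF_K(\cG)$ be continuous in $(I,u)$ and generic for each fixed $I\in\Omega$. For a parameterization $\bpi$ of radius one and a time $T$, define
\begin{align}
\Phi_{\bpi,T}(I)=\E_u\big[f_{I,u}^*-f_{I,u}(\bpi(\bvt(T)))\big],\notag
\end{align}
where $\bvt$ is the flow for $f_{I,u}$. This function is continuous in $I$. Put $b=C_0\cw(\cG)+1$. We claim that some finite convex combination of the functions $\Phi_{\bpi,T}$ is below $b$ on all of $\Omega$.

Otherwise, their convex hull is disjoint from the open convex set $\{\Phi\in C(\Omega):\max\Phi<b\}$. The Hahn--Banach and Riesz theorems give a nonzero separating measure $\nu$. It can be taken positive, because the open set is stable under subtracting nonnegative functions. After normalization, $\int\Phi_{\bpi,T}\,d\nu\ge b$ for all $\bpi$ and $T$.

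However, $f=f_{I,u}$ with $I\sim\nu$ is generic. By Theorem~\ref{th:ceiling} and Fubini's theorem, some fixed $x^0$ satisfies $\E[f^*-f^\uparrow(x^0)]\le b-1$. Lemmas~\ref{le:tree} and~\ref{le:real} with small $\epsilon$, together with bounded convergence, give $\bpi$ and $T$ with $\int\Phi_{\bpi,T}\,d\nu<b$. This contradiction proves the claim. The return is nondecreasing along the flow, so we may use the largest $T$ throughout the combination.

\emph{Step 2: The sampled iteration.} Take $\Omega=\mathcal I_1$, and let $f_{I,u}$ be the return with the bonuses of Algorithm~\ref{alg}. Lemmas~\ref{le:class} and~\ref{le:gen} verify the hypotheses of Step 1. The convex combination is a design of radius one, and hence of every radius $\kappa_p\ge1$.

By Lemma~\ref{le:sa}(ii), for small $c$ and $t\ge t_0(c,T)$, the expected gap in $f_{I,u}$ is at most $b+1$ for all $I$. The bonuses change the total return of any policy by at most $1/(1-\gamma)$. Therefore $N\Gamma_{\kappa_p}(\cG)\le b+1+2/(1-\gamma)\le C\cw(\cG)$.
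\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{IEEEproof}
Fix a design. Let every agent start and remain in one state, and give it an independent, uniformly random marked action. Define $z_i$ and $p_i$ as in Section~\ref{s:example}. It suffices to bound the gap averaged over the marked actions, for each of the finitely many parameterizations. By Lemma~\ref{le:sa}(i), each iteration changes $p=(p_i)_i$ by $O(c)$.

(i) A maximal matching has at least $(N-1)/(2\Delta-1)\ge N/(4\Delta)$ edges. On each matched edge, give one endpoint the reward $r_1$ of~\eqref{eq:trap}, and set all other rewards to zero. Each pair has the mean one-step reward $h$ of~\eqref{eq:h}, whose maximum is $1/2$.

At most two actions of an agent have initial probability above $1/3$. So, with probability at least $1/9$, a given pair starts in $[0,\frac13]^2$, where $h\ge-\frac25+\frac1{90}$. At a first exit from $[0,\frac25]^2$, we would have $h=-\frac25+O(c)$. The one-step reward of the pair, including its bonuses, would then have dropped by at least $\frac1{90}-\frac4N-O(c)$, which exceeds $\frac1{200}$ for small $c$.

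Since $\kappa_p=0$, the parameters of the pair satisfy~\eqref{eq:sa} with $F$ equal to the return of that pair alone. By Lemma~\ref{le:sa}(i), an exit has probability $O(c)$. Inside the square $h\le0$. Each pair therefore loses at least $(\frac1{18}-O(c))/(1-\gamma)$ in expectation, at every iteration. Summing over the pairs and dividing by $N$ proves (i).

(ii) Let $w=\cw(\cG)$ and $\eta=w/(16N)$, and set
\begin{align}
r_i=\frac1\Delta\Big(\eta z_i-\frac12\sum_{j\in\cN_i}\mathbf 1\{z_i\ne z_j\}\Big)\in[-1,1].\notag
\end{align}
Then $\Delta(1-\gamma)f$ equals $h(p)=\eta\sum_ip_i-\mathrm{Cut}(p)$, where
\begin{align}
\mathrm{Cut}(p)=\sum_{\{i,j\}\in\mathcal E}(p_i+p_j-2p_ip_j).\notag
\end{align}
The maximum of $h$ is $\eta N$.

\emph{Step 1: The cut stays small.} By Markov's inequality, with probability at least $1/2$ the initial policy satisfies $\sum_ip_i\le2N/|\cA|\le w/(16\Delta)$. Then initially $h\ge-w/16$. The bonuses change $h$ by at most $\Delta\le w/64$. Join the successive vectors $p$ by segments. By Lemma~\ref{le:sa}(i), with probability at least $\frac12-O(c)$, the initial bound holds and $h\ge-w/8$ along the entire polygon. On this event, $\mathrm{Cut}(p)\le3w/16$ throughout.

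\emph{Step 2: Rounding.} Suppose that, on this event, some iterate has $\sum_i(1-p_i)\le w/(4\Delta)$. Call $Z$ a rounding of $p$ if $\{i:p_i>\frac12\}\subseteq Z\subseteq\{i:p_i\ge\frac12\}$. An edge cut by $Z$ contributes at least $1/2$ to $\mathrm{Cut}(p)$, so every rounding along the polygon has $\cut(Z)\le3w/8$. The roundings change at finitely many times, and at these times we can change them one agent at a time.

The initial rounding has at most $w/(8\Delta)$ agents, and the final one misses at most $w/(2\Delta)$ agents. Adding agents one by one at both ends, we obtain a sequence $\emptyset=Z_0,\dots,Z_m=\cN$ with
\begin{align}
|Z_k\setminus Z_{k-1}|\le1,\qquad\cut(Z_k)<w.\label{eq:chain}
\end{align}

\emph{Step 3: Uncrossing, as in~\cite{BS}.} Among such sequences of this length, minimize $\sum_k\cut(Z_k)$, and then $\sum_k|Z_k|$. Let $1<k<m$. Replacing $Z_k$ by $Z_{k-1}\cup Z_k$ preserves the first condition in~\eqref{eq:chain}, so minimality gives $\cut(Z_{k-1}\cup Z_k)\ge\cut(Z_k)$. By submodularity, $\cut(Z_{k-1}\cap Z_k)\le\cut(Z_{k-1})$. Replacing $Z_{k-1}$ by this intersection preserves~\eqref{eq:chain}, so minimality forces $Z_{k-1}\subseteq Z_k$.

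The sequence is therefore increasing, and it orders the agents with all cuts below $w$. This contradicts the definition of $w$. Hence, on the event of Step 1, every iterate satisfies $\eta N-h\ge\eta w/(4\Delta)=w^2/(64\Delta N)$. Multiplying by $\frac12-O(c)$ and dividing by $\Delta(1-\gamma)N$ proves (ii).
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{co:grid}}
\begin{IEEEproof}
Fix $\ell\ge4$. Pack boxes of side $\ell$ into the grid, leaving corridors of width two between them and of width at least two along the boundary. If the side of the grid is at least $\ell^2$, the boxes cover all but a fraction $O(1/\ell)$ of the agents. The remaining agents use the uniform policy and no bonus. This lowers the optimal average return by $O(1/\ell)$. The agents in the boxes use bonuses of amplitude $1/\ell$, which cost another $O(1/\ell)$.

No neighborhood $\cN_k$ meets two boxes. So the total return is a constant plus one function per box. An agent outside a box has at most one neighbor in it, and its term can be merged with the term of that neighbor. Each box function thus belongs to $\cF_{K'}$ of the box graph, with $K'$ independent of $\ell$ and $N$. It depends continuously on the bonuses and on the part of the instance within two hops of the box, which ranges over a fixed compact set. It is generic by the proof of Lemma~\ref{le:gen}.

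Step 1 of the proof of Theorem~\ref{th:global} gives a design for one box, and a time $T$, with expected gap $O(\ell^{D-1})$. Use an independent copy in each box. The parameters of a box satisfy~\eqref{eq:sa} for the function of that box, with $\zeta_t=0$. By~\eqref{eq:dscp}, the constant $M$ does not depend on $N$. Lemma~\ref{le:sa}(ii) then gives $c$ and $t_0$, independent of $N$, for which sampling adds at most one to the expected gap of each box at all $t\ge t_0$.

There are at most $N/\ell^D$ boxes, so the gap in $J$ is $O(1/\ell)$. Choosing $\ell$ large completes the proof.
\end{IEEEproof}

\end{document}
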